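# A Short Proof of the Lee–Onn–Weismantel Test Set Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lee, Onn and Weismantel proved that integer maximization subject to linear equations and variable bounds admits a finite test set if the objective is oriented subadditive or oriented superadditive on each cone of a rational orthant refinement of the kernel. We give a short proof by showing that such an objective is subadditive on every intersection of one cone with the negative of another. The superadditive case then needs no finiteness argument of its own, and the test set is explicit and depends only on the cones. Rationality, which is tacit in the original statement, cannot be dropped.

*Key words:* Integer programming, test sets, orthant refinement, subadditive, superadditive

## 1 Introduction and related work

A test set for a family of optimization problems is a set of steps, at least one of which leads from any given non-optimal feasible point to a better feasible point. A finite test set reduces the verification of global optimality to finitely many comparisons.

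We first fix notation. Given $A\in\mathbb Z^{m\times n}$, $b\in\mathbb Z^m$, bounds $l\in(\mathbb Z\cup\{-\infty\})^n$ and $u\in(\mathbb Z\cup\{+\infty\})^n$, and a function $f:\mathbb Z^n\to\mathbb R$, consider

$$P(f,A,b,l,u):\qquad \max\{f(x)\ :\ x\in\mathbb Z^n,\ Ax=b,\ l\le x\le u\}.$$

Put $L(A):=\{x\in\mathbb R^n : Ax=0\}$. A vector $t$ is an *augmentation* for a feasible point $x^*$ if $x^*+t$ is feasible. It is *improving* if, in addition, $f(x^*+t)>f(x^*)$. Orthants are always closed.

Graver [2] constructed finite test sets for linear objectives. Murota, Saito and Weismantel [6] and Hemmecke [3] did so for sums of concave functions of integral linear forms. Kobayashi, Murota and Weismantel [4] study the underlying inequality on cones, in its minimization form, under the name cone superadditivity. The main result of [5] allows a choice between two inequalities on each cone. Its terms are defined in Section 2.

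**Theorem 1.1 (Lee, Onn and Weismantel [5, Theorem 4.5])** *Let $A\in\mathbb Z^{m\times n}$, let $\mathcal C$ be a rational orthant refinement of $L(A)$, and let $f:\mathbb Z^n\to\mathbb R$. Suppose that each $C\in\mathcal C$ satisfies at least one of the following:*

*(a) $f$ is $(\mathbb R^n,C,C)$-oriented subadditive;*

*(b) $f$ is $(O,O,C)$-oriented superadditive for every orthant $O$ of $\mathbb R^n$.*

*Then some finite set $T\subset\mathbb Z^n\cap L(A)$ has the following property: for all $b,l,u$, a feasible point of $P(f,A,b,l,u)$ is optimal if and only if $T$ contains no improving augmentation for it.*

The word "rational" is not in the statement in [5]. However, the proof there relies on finite Hilbert bases of the cones, and Remark 3.2 below shows that the statement is false without it.

The proof in [5] builds two different test sets. Under (a) it uses a Hilbert basis, following [6]. Under (b) it expands improving steps in a Hilbert basis, pairs the coefficient vectors with base points, and extracts the minimal pairs by the extended Gordan (Dickson) Lemma. The second construction depends on $f$ and gives no bound on the test vectors.

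The purpose of this note is to show that the second construction is unnecessary. A step $t\in L(A)$ lies in some cone $C$, and its reverse $-t$ lies in some cone $D$. Using the hypotheses on both cones, we find that $f$ is subadditive on $C\cap(-D)$, whichever of (a) and (b) they satisfy. This observation appears to be new.

The remaining step combines two known ideas: splitting an improving step by subadditivity, as in [6], and subtracting a generator of the cone, as in the classical proof of Gordan's finiteness theorem (see [1] and [7, Theorem 16.4]). We use no Hilbert bases, Graver bases or well-quasi-orders. The only outside result needed is Minkowski's theorem in its rational form [7, Sections 7.2 and 16.2]: *for an integer matrix $B$, the cone $\{x : Bx\ge0\}$ is the set of nonnegative linear combinations of finitely many integer vectors.*

Section 2 contains the definitions and the observation about opposite cones. Section 3 proves Theorem 1.1 with a single explicit set $T$ that serves all $f$ satisfying the hypothesis.

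## 2 Oriented sub/superadditivity on opposite cones

For $f:\mathbb Z^n\to\mathbb R$ and $x,y,z\in\mathbb Z^n$, write

$$\Delta(x;y,z):=f(x+y+z)-f(x+y)-f(x+z)+f(x).$$

The next two definitions are those of [5], with rationality made explicit.

**Definition 2.1** For $X,Y,Z\subset\mathbb R^n$, the function $f$ is *$(X,Y,Z)$-oriented superadditive* if $\Delta(x;y,z)\ge0$ for all integral $x\in X$, $y\in Y$, $z\in Z$. It is *$(X,Y,Z)$-oriented subadditive* if $\Delta(x;y,z)\le0$ for all such $x,y,z$.

**Definition 2.2** An *orthant refinement* of a subspace $L\subset\mathbb R^n$ is a finite family of polyhedral cones of dimension $\dim L$, each contained in an orthant, whose union is $L$ and whose relative interiors are pairwise disjoint. It is *rational* if each cone has the form $\{x : Bx\ge 0\}$ for an integer matrix $B$.

The quantity $\Delta(x;y,z)$ is the alternating sum of $f$ around a parallelogram. Reading the parallelogram from each of its four corners gives

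$$\Delta(x;y,z)=\Delta(x+y+z;-y,-z)=-\Delta(x+y;-y,z)=-\Delta(x+z;y,-z).\tag{1}$$

Placing two parallelograms side by side gives

$$\Delta(x;y+y',z)=\Delta(x;y,z)+\Delta(x+y;y',z).\tag{2}$$

The proof of the lemma uses each corner once.

**Lemma 2.3** *Under the hypotheses of Theorem 1.1, let $C,D\in\mathcal C$. Then $\Delta(x;y,z)\le0$ for all $x\in\mathbb Z^n$ and all integral $y,z\in C\cap(-D)$.*

PROOF. If $C$ satisfies (a), the claim is part of the hypothesis. If $D$ satisfies (a), then (1) gives $\Delta(x;y,z)=\Delta(x+y+z;-y,-z)\le0$.

Otherwise both cones satisfy (b). Let $O$ be an orthant containing $C$. Then $y$ is a sum of signed coordinate unit vectors lying in $O$. By (2), it suffices to show that $\Delta(x;e,z)\le0$ for every such unit vector $e$ and every $x\in\mathbb Z^n$.

If $e^Tx\le-1$, then $e^T(x+e)\le0$, so $x+e$ and $-e$ lie in a common orthant. Since $z\in C$, identity (1) and condition (b) for $C$ give

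$$\Delta(x;e,z)=-\Delta(x+e;-e,z)\le0.$$

If $e^Tx\ge0$, then $e^T(x+z)\ge0$ because $e,z\in O$, so $x+z$ and $e$ lie in a common orthant. Since $-z\in D$, identity (1) and condition (b) for $D$ give

$$\Delta(x;e,z)=-\Delta(x+z;e,-z)\le0.\qquad\square$$

## 3 A finite test set from the cones alone

Let $\mathcal C$ be a rational orthant refinement of $L(A)$. For $C,D\in\mathcal C$, Minkowski's theorem provides a finite set $G(C,D)$ of nonzero integer vectors generating the cone $C\cap(-D)$. This set is empty if the cone is $\{0\}$. Define

$$T(\mathcal C):=\mathbb Z^n\cap\bigcup_{C,D\in\mathcal C}\Big\{\sum_{g\in G(C,D)}\lambda_g\,g\ :\ 0\le\lambda_g\le1\Big\}.$$

This is a bounded, hence finite, subset of $\mathbb Z^n\cap L(A)$. The following result therefore contains Theorem 1.1.

**Theorem 3.1** *Let $A\in\mathbb Z^{m\times n}$, let $\mathcal C$ be a rational orthant refinement of $L(A)$, and let $f:\mathbb Z^n\to\mathbb R$ be any function for which each $C\in\mathcal C$ satisfies (a) or (b). Then, for all $b,l,u$, a feasible point $x^*$ of $P(f,A,b,l,u)$ is optimal if and only if $T(\mathcal C)$ contains no improving augmentation for $x^*$.*

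PROOF. An optimal point has no improving augmentation at all. Suppose that $x^*$ is not optimal, and take an improving augmentation $t$ with $\|t\|_1$ least. Both $t$ and $-t$ lie in $L(A)$, so $t\in C\cap(-D)$ for some $C,D\in\mathcal C$. Write $t=\sum_{g\in G(C,D)}\lambda_g\,g$ with all $\lambda_g\ge0$.

Assume that $\lambda_g>1$ for some $g$. Then $g$ and $h:=t-g$ are integer vectors in $C\cap(-D)$. This cone lies in an orthant, where the norm $\|\cdot\|_1$ is additive. Hence $\|g\|_1<\lambda_g\|g\|_1\le\|t\|_1$ and $\|h\|_1=\|t\|_1-\|g\|_1<\|t\|_1$. Moreover, $x^*+g$ and $x^*+h$ lie coordinatewise between $x^*$ and $x^*+t$, and $Ag=Ah=0$. Thus $g$ and $h$ are augmentations shorter than $t$, so neither is improving. Lemma 2.3 now yields the contradiction

$$0<f(x^*+t)-f(x^*)\le[f(x^*+g)-f(x^*)]+[f(x^*+h)-f(x^*)]\le0.$$

Therefore all $\lambda_g\le1$, and $t\in T(\mathcal C)$. $\square$

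We close with two remarks on the scope of the theorem. Neither is used in the proof.

**Remark 3.2** Rationality cannot be omitted. Take $A=(0\ \ 0)$, $w(x):=x_1-\sqrt2\,x_2$ and $f:=-w^2$, with all bounds infinite. The two axes and the line $w=0$ cut $\mathbb R^2$ into six cones. Each satisfies (a), because $\Delta(x;y,z)=-2w(y)w(z)$.

Given a finite $T\subset\mathbb Z^2$, choose $\varepsilon>0$ such that $|w(t)|>2\varepsilon$ for all nonzero $t\in T$. The values of $w$ on $\mathbb Z^2$ include all positive powers of $1-\sqrt2$, so some $x^*\in\mathbb Z^2$ has $0<|w(x^*)|<\varepsilon$. Then $|w(x^*+t)|>\varepsilon$ for all nonzero $t\in T$. Thus no element of $T$ improves $x^*$, although $f(0)>f(x^*)$.

On the other hand, irrational cones that satisfy (b) are harmless. Suppose that all irrational cones of $\mathcal C$ are of this kind. Cut $L(A)$ by the coordinate hyperplanes and by rational hyperplanes defining the rational cones of $\mathcal C$, ignoring any hyperplane that contains $L(A)$. The closed chambers form a rational orthant refinement. A chamber inside a rational cone of $\mathcal C$ inherits (a) or (b) from it. Any other chamber has relative interior disjoint from the rational cones, so it lies in the closed union of the irrational ones. It inherits (b), since (b) involves only one vector of the cone at a time. Theorem 3.1 therefore applies to the chambers.

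**Remark 3.3** Taking $y=z$ in Lemma 2.3 shows that every $f$ covered by Theorem 1.1 is discretely concave along each integral direction in $L(A)$. So the closing remark of [5], which applies the theorem to $f(x)=x_1x_2$, is not valid for general $A$. Indeed, for $A=(1\ \ {-1})$ this function has no finite test set. With $k\ge1$, $x^*=l=(-k,-k)$ and no upper bounds, the improving augmentations are exactly the integer vectors $(s,s)$ with $s>2k$.

## References

[1] P. Gordan, Über die Auflösung linearer Gleichungen mit reellen Coefficienten, *Math. Ann.* **6** (1873), 23–28.

[2] J.E. Graver, On the foundations of linear and integer linear programming I, *Math. Program.* **9** (1975), 207–226.

[3] R. Hemmecke, Test sets for integer programs with Z-convex objective, arXiv:math/0309154 (2003).

[4] Y. Kobayashi, K. Murota, R. Weismantel, Cone superadditivity of discrete convex functions, *Math. Program.* **135** (2012), 25–44.

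[5] J. Lee, S. Onn, R. Weismantel, On test sets for nonlinear integer maximization, *Oper. Res. Lett.* **36** (2008), 439–443. All citations refer to the version in IBM Research Report RC24322, revised February 2008.

[6] K. Murota, H. Saito, R. Weismantel, Optimality criterion for a class of nonlinear integer programs, *Oper. Res. Lett.* **32** (2004), 468–472.

[7] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, Chichester, 1986.
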